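# Sharp Conditions for Optimal Transfer Gain in Semiparametric Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Zhang (2023) predict in an additive partially linear model by averaging a target fit with $M$ source fits, with weights chosen by $J$-fold cross-validation. They prove asymptotic optimality when the target model is misspecified. In that regime the target-only fit is asymptotically optimal too, so we study the *gain*, the reduction in risk relative to that fit.

Let $n$ be the target sample size, $p$ the transferred dimension, $K$ the spline dimension, and $\Delta$ the mean squared distance from the target to the best average of the sources. We assume moment and regularity conditions, bounded $\Delta$, and $(p+K)^3\log^2n=o(np^2)$. When $M/p+MK\Delta/(Jp^2)\to0$, we determine the asymptotic fraction of the oracle gain that the procedure attains. It is at least $1-(J-1)^{-2}$, even if the gain is $o(1/n)$, and misspecification is not required.

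The conditions are sharp in a benchmark model with Gaussian errors and $M\ge2$ nonrandom sources. There the whole gain is attained for all configurations with $\Delta\le1$ if and only if $1/J+M/p+MK/(Jp^2)\to0$, and no weight rule achieves this unless $M=o(p)$.

**Keywords:** asymptotic optimality, cross-validation, negative transfer, number of folds, relative savings loss

## 1. Introduction

Transfer learning uses related samples to improve prediction in a target population. Model averaging suits this task because each source needs to release only an estimate, and the target data decide how much weight it receives.

For additive partially linear models, Hu and Zhang (2023) introduced Trans-SMAP, which averages the linear coefficients with cross-validated weights $\widehat w$. Their main theorem states that the prediction risk satisfies
$$R(\widehat w)/\inf_wR(w)\to1\quad\text{in probability},\tag{1}$$
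provided that the target model is sufficiently misspecified. Zhang et al. (2024) study a related cross-validation method. Jiang et al. (2025) obtain convergence rates for a Mallows criterion, again under misspecification. Zhang et al. (2025) give high-probability guarantees without misspecification for a penalized criterion in linear models.

Statement (1) does not show that transfer helps. All candidates share the approximation error of the target model, and when this error dominates, ignoring the sources also satisfies (1). Oracle inequalities for aggregation (Tsybakov, 2003; Bellec, 2018; Peng, 2025, 2026) cancel the shared error, but their worst-case remainders are at least of order $1/n$. With sources at a fixed distance from the target, the available improvement is typically of order $p^2/n^2$. This is $o(1/n)$ throughout the range $p=o(n^{1/2})$ of Hu and Zhang (2023).

We therefore ask whether
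$$\frac{R(0)-R(\widehat w)}{R(0)-\inf_wR(w)}\to1\quad\text{in probability},\tag{2}$$
where $w=0$ means no transfer. One minus this ratio is an analogue of the relative savings loss of Efron and Morris (1973).

For a Gaussian mean and one source, gains of this kind follow from Stein's theory (Green and Strawderman, 1991). Jing et al. (2026) and Wang and Lin (2026) develop shrinkage rules of this type for transfer. Chen et al. (2015) compute the cross-validated weight for one source in a location model. The variance inflation $J/(J-1)$ of cross-validation is also known (Burman, 1989; Arlot, 2008), and Arlot and Lerasle (2016) calculate how the variance of the criterion depends on $J$ in density estimation. To our knowledge, (2) has not been established for cross-validation with many sources and a growing nuisance component.

Under the conditions of Section 3, our contributions are the following.

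- We prove (1) under a rate condition that admits correctly specified targets, and show that the target-only fit satisfies it as well (Theorem 1).
- When $M/p+MK\Delta/(Jp^2)\to0$, we bound the regret on the scale of the gain. Under a nondegeneracy condition, we evaluate the ratio in (2) for every $J$ (Theorem 3, the main result).
- In a benchmark model, we characterize when (2) holds for all source configurations with $\Delta\le1$. Leave-one-out weights achieve this whenever any weights do (Theorem 5).

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Parameter-Transfer Approach

### 2.1 Model Framework

The target sample consists of $n$ i.i.d. copies of $(y,x,z)$, with working model
$$y=x^T\beta+\sum_l g_l(z_l)+\varepsilon,\qquad x\in\mathbb R^p.$$
The model may omit covariates. Let $\mu$ be the conditional mean of $y$ given all covariates, including omitted ones. The additive part is approximated by $\varphi(z)^T\gamma$, where $\varphi$ is a basis of a $K$-dimensional spline space. Least squares gives $(\widehat\beta,\widehat\gamma)$.

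The sources supply $\widehat\beta^{(1)},\dots,\widehat\beta^{(M)}$. Unless stated otherwise, these are arbitrary square-integrable random vectors, jointly independent of the target sample.

We work in standardized coordinates. Put $D=p+K$, let $\Sigma$ be the nonsingular second-moment matrix of $(x^T,\varphi(z)^T)^T$, and define
$$d=\Sigma^{-1/2}\binom{x}{\varphi(z)},\qquad P=\Sigma^{1/2}\begin{pmatrix}I_p&0\\0&0\end{pmatrix}\Sigma^{-1/2}.$$
Then $Edd^T=I$, and the possibly oblique projection $P$ extracts the transferable part of a coefficient. Set
$$\theta=E(dy),\qquad e=y-d^T\theta,\qquad \xi=E(\mu-d^T\theta)^2,$$
$$U=\Sigma^{1/2}\binom{\widehat\beta}{\widehat\gamma}-\theta,\qquad \delta_m=\Sigma^{1/2}\binom{\widehat\beta^{(m)}}{0}-P\theta .$$

### 2.2 Model Averaging Prediction and Its Gain

For $w\in\mathbb R^M$, write $t=\sum_mw_m$, $f=\sum_mw_m\delta_m$ and $F(w)=E\|f\|^2$. The weight set is $\mathcal W=\{w\ge0:t\le1\}$, and the target receives weight $1-t$. The prediction is
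$$\widehat\mu(w)=x^T\Big\{(1-t)\widehat\beta+\sum_mw_m\widehat\beta^{(m)}\Big\}+\varphi(z)^T\widehat\gamma .$$

Split the target sample, independently of the data, into $J$ equal folds $\mathcal G_j$, where $2\le J\le n$. Let $\widehat\mu_{i,-j}(w)$ be the prediction of $y_i$ when $(\widehat\beta,\widehat\gamma)$ is computed without fold $j$. Trans-SMAP takes any minimizer $\widehat w\in\mathcal W$ of
$$CV(w)=\frac1n\sum_{j=1}^J\sum_{i\in\mathcal G_j}\{y_i-\widehat\mu_{i,-j}(w)\}^2 .$$

The out-of-sample loss given the data, and the corresponding risk, are
$$L(w)=\xi+\|U-tPU+f\|^2,\qquad R(w)=EL(w).$$
As in Hu and Zhang (2023), $R(\widehat w)$ is the deterministic function $R$ evaluated at $\widehat w$. The gain and the oracle gain are
$$G(w)=R(0)-R(w),\qquad G^*=\max_{\mathcal W}G.$$
The sources enter the results through
$$\Delta=\min_{w\in\mathcal W,\ t=1}F(w),\qquad v=E\max_m\|\delta_m-E\delta_m\|^2,\qquad \Gamma=\frac{(p/n)^2}{p/n+\Delta}.$$

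## 3. Theoretical Properties

All quantities may depend on $n$, and limits are taken as $n\to\infty$. The positive constants $c$ and $C$ do not depend on $n$. Matrix norms are spectral norms. Put $\rho=(D/n)^{3/2}\log n$.

### 3.1 Asymptotic Optimality under a General Target Model

**Condition 1** *$E[\exp\{\|d\|^2/(CD)\}dd^T]\preceq CI$, and $E(a^TPd)^4+E(a^TP^Td)^4\le C\|a\|^4$ for all $a$.*

**Condition 2** *$E(e^2\mid d)\ge c$ and $E(e^4\mid d)\le C$.*

**Condition 3** *Each target fit equals the least squares solution whenever the average of $d_id_i^T$ over the observations used is $\succeq I/2$. Moreover, $E\|U\|^4\le n^C$.*

**Condition 4** *$D\log^2n=o(n)$.*

The first part of Condition 1 follows from the usual spline bound $\|d\|^2\le CD$, and it also admits Gaussian $x$. The second part concerns only $x$ and its residual from the spline space. It implies $\|P\|\le C$. Condition 2 allows heteroscedasticity. Condition 3 permits a safeguard against nearly singular designs, without which $R$ can be infinite.

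Conditions 1–3 replace the high-level convergence and uniform integrability assumptions of Hu and Zhang (2023), and are not implied by them. Condition 4 relaxes their requirement $D=o(n^{1/2})$.

**Theorem 1** *Under Conditions 1–4, for arbitrary $M$ and $J$,*
$$G^*=O(p/n+\rho),\qquad R(\widehat w)-\inf_{\mathcal W}R=O_p(p/n+\rho+v).$$
*If also $p/n+v=o(\xi+K/n)$, then (1) holds, and $R(0)/\inf_{\mathcal W}R\to1$.*

To compare, let $\bar p$ be the largest model dimension and $\underline n$ the smallest sample size. The quantity $\xi_n$ of Hu and Zhang (2023) equals $\xi$, since every limiting candidate is linear in $d$ and $d^T\theta$ is the best linear predictor. Their Condition 8 requires
$$\xi\gg(\bar p^2M/\underline n)^{1/2}\vee(\bar p^2M/\underline n).$$
If the sources have the usual variance $E\|\delta_m-E\delta_m\|^2\le C\bar p/\underline n$, Theorem 1 needs only $\xi+K/n\gg\bar pM/\underline n$. Its last assertion shows why a finer notion of optimality is needed.

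### 3.2 Optimality of the Transfer Gain

Define
$$\Omega=E(e^2dd^T),\quad \tau=\operatorname{tr}(P\Omega),\quad \nu=\operatorname{tr}(P\Omega P^T),\quad \kappa=E(\|d\|^2de).$$
Conditions 1 and 2 give $cI\preceq\Omega\preceq CI$. Since $P$ is idempotent of rank $p$, we have $|\tau|\le Cp$ and $\nu\asymp p$. By the Cauchy–Schwarz inequality,
$$\|\kappa\|^2\le CD^2E[\{E(e\mid d)\}^2]\le CD^2(\xi\wedge1).\tag{3}$$

**Condition 5** *$D^3\log^2n=o(np^2)$, that is, $\rho=o(p/n)$.*

**Condition 6** *(i) $\Delta=O(1)$. (ii) $v=o(p^2/D^2)$, and*
$$\sup_{w\in\mathcal W,\ t=1}\frac{|\,\|f\|^2-F(w)|}{p/n+F(w)}=o_p(1).$$

**Condition 7** *$cp\le\tau\le\nu+o(p)$ and $\|\kappa\|^2\Delta=o(p^2)$.*

Condition 5 implies Condition 4 and $D^2\log n=o(np)$. It holds throughout the range $K=o(n^{1/3})$, $p=o(n^{1/2})$ of Hu and Zhang (2023) once $p\ge\log n$. If $K=O(p)$, it allows any $p=o(n/\log^2n)$.

Condition 7 makes the gain nondegenerate. Its first part holds if $P$ is symmetric, or if $\|\Omega-s^2I\|\to0$ for a constant $s$. It also holds if $K=o(p)$, because $P$ differs from an orthogonal projection by a bounded matrix of rank at most $K$. By (3) and Condition 5, its second part holds if $E(e\mid d)=0$ or $\xi\Delta=O(p/n)$. This covers a correct target with spline error $\xi=O(p/n)$, and a misspecified target with $\Delta=O(p/n)$.

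Condition 6(ii) is automatic for nonrandom sources, and hence for the risk conditional on the sources. The next result verifies it for the unconditional risk with least squares sources.

**Proposition 2** *Suppose that the source samples are independent, and that each is i.i.d. and satisfies Conditions 1–3 and 5, uniformly in $m$, with its own dimension and sample size $n_m\ge cn$. If $Exx^T\preceq C\,Ex^{(m)}x^{(m)T}$ for all $m$ and $M=o(p)$, then Condition 6(ii) holds.*

**Theorem 3** *Assume Conditions 1–3, 5 and 6, and*
$$\frac Mp+\frac{MK\Delta}{Jp^2}\to0.\tag{4}$$

*(i) The regret satisfies*
$$R(\widehat w)-\inf_{\mathcal W}R\le\frac{G^*}{(J-1)^2}+o_p(G^*+\Gamma).$$

*(ii) If Condition 7 also holds, then $G^*=\{1+o_p(1)\}\tau^2/\{n(\nu+n\Delta)\}$, which is of order $\Gamma$, and*
$$\frac{G(\widehat w)}{G^*}=1-\left\{\frac{n\Delta}{J\nu+(J-1)n\Delta}\right\}^2+o_p(1).\tag{5}$$

*(iii) If $M/n=o(\Gamma)$, then (i) and (ii) remain true with the realized loss $L$ in place of $R$, including in the definitions of $G$ and $G^*$.*

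For example, take $\xi\asymp\Delta\asymp1$ in part (ii). The ratio in (1) is then $1+O_p(p^2/n^2)$, and it is $1+o_p(p^2/n^2)$ if $J\to\infty$. The target-only fit does not have the latter property. The following consequences are read directly from (5).

**Corollary 4** *Under the assumptions of Theorem 3(ii):*

*(a) If $J\ge3$, then $\Pr\{R(\widehat w)<R(0)\}\to1$.*

*(b) If $n\Delta/p\to\infty$, the attained fraction of the gain is $1-(J-1)^{-2}+o_p(1)$.*

*(c) If $J\to\infty$, then (2) holds. For $J=n$, assumption (4) reduces to $M=o(p)$.*

Thus, with distant sources, two folds asymptotically recover none of the gain, five folds recover $15/16$, and ten folds recover $80/81$. This addresses the question about the role of $J$ raised by Hu and Zhang (2023). Part (a) gives a strict improvement over the target-only fit, whereas their Corollary 3 compares orders of upper bounds.

### 3.3 Necessity of the Rate Conditions

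In the *benchmark model*, $y=x^T\beta+\varepsilon$ with $\|\beta\|\le1$. The coordinates of $x$ are symmetric random signs, $z$ is uniform on $[0,1]$, $\varepsilon\sim N(0,1)$, and all these variables are independent. The splines have fixed degree and equally spaced knots. A fit is set to zero if its unstandardized Gram matrix has an eigenvalue below $n^{-2}$. The source vectors are nonrandom and satisfy $\Delta\le1$.

The population B-spline Gram matrix has eigenvalues of order $1/K$ (de Boor, 2001), so $\|d\|^2\le CD$. Conditions 1–3, 6 and 7 therefore hold, with $\tau=\nu=p$ and $\kappa=0$.

A weight rule is any $\mathcal W$-valued, possibly randomized, function of the target sample and the source vectors. Call it *gain-optimal* if it satisfies (2) for every sequence of coefficients and source vectors allowed in this model.

**Theorem 5** *Consider the benchmark model with $M\ge2$, under Condition 5.*

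*(i) A gain-optimal rule exists if and only if $M=o(p)$. In that case leave-one-out Trans-SMAP is gain-optimal.*

*(ii) $J$-fold Trans-SMAP is gain-optimal if and only if*
$$\frac1J+\frac Mp+\frac{MK}{Jp^2}\to0.$$

The first term comes from training on fewer than $n$ observations. The second is the cost of learning how to combine the sources. The third comes from refitting the splines in each fold, which adds noise to the criterion although no spline coefficient is transferred. Because of it, $J\to\infty$ and $M=o(p)$ together need not suffice.

## 4. Concluding Remarks

Measuring regret against the gain separates Trans-SMAP from the target-only fit and shows how the number of folds should depend on the sources and the splines.

Three limits should be noted. First, Theorem 5 is a worst-case statement, so particular source configurations may allow larger $M$ or smaller $J$. Second, the realized loss is covered only when $M/n=o(\Gamma)$. Elsewhere our results concern the criterion $R(\widehat w)$ of Hu and Zhang (2023), and we make no claim about $EL(\widehat w)$. Third, we do not claim that Condition 5 is necessary.

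## Appendix A. Technical Details

Put $\alpha=J/(J-1)$, $\sigma=(D/n)^{1/2}$ and $\eta=\sigma(\log n)^{1/2}$, so that $\rho=\eta^2\sigma$. Under Condition 4, $\eta\to0$ and $\rho=o(\sigma^2)$. For large $n$, each of $\eta\sigma^2$, $\eta^2\sigma^2$ and $\sigma^4$ is at most $\rho$.

Let $S$, $S_j$ and $S_{-j}$ be the averages of $d_id_i^T$ over the sample, fold $j$ and its complement. Define $Z$, $Z_j$ and $Z_{-j}$ likewise from $\psi_i=d_ie_i$. Set
$$X_j=S-S_{-j}=\frac{S_j-S}{J-1},\qquad u_j^0=Z-Z_{-j}=\frac{Z_j-Z}{J-1}.$$
Both sum to zero over $j$.

### A.1 Preliminary Lemmas

**Lemma 6** *Assume Conditions 1 and 4. For each $k$ there is $C_k$ such that $\Pr(\|S-I\|>C_k\eta)\le n^{-k}$. With probability tending to one,*
$$\|S-I\|+\max_j\|S_{-j}-I\|+\Big\|\sum_jX_j^2\Big\|^{1/2}\le C\eta.$$

**Proof** We use the following case of Theorem 6.2 of Tropp (2012). If $Y_1,\dots,Y_s$ are independent centered symmetric $D\times D$ matrices with $E(\pm Y_i)^l\preceq l!\,b^{l-1}I/2$ for all $l\ge2$, then
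$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge u\Big)\le2D\exp[-u^2/\{2b(s+u)\}].$$
Since $\{\pm(dd^T-I)\}^l\preceq\|d\|^{2l-2}dd^T+I$, Condition 1 allows $b=CD$. Put $\ell=D\log n$. An average of $s$ matrices $d_id_i^T$ is then within $C_k\{(\ell/s)^{1/2}+\ell/s\}$ of $I$, except with probability $n^{-k}$. Apply this to $S$, all $S_j$ and all $S_{-j}$, with a union bound.

It remains to bound $\sum_j(S_j-S)^2$. If $n/J\ge\ell$, each summand has norm at most $CJ\eta^2$. Otherwise $\|S_j\|\le CJ\eta^2$, and
$$\sum_j(S_j-S)^2\preceq\sum_jS_j^2\preceq CJ^2\eta^2S.$$
In both cases, dividing by $(J-1)^2$ finishes the proof. ∎

The next variance calculation is of the type used by Arlot and Lerasle (2016).

**Lemma 7** *Let $(a_i,b_i)$ be i.i.d. pairs of centered vectors, with fold means $\bar a_j,\bar b_j$ and overall means $\bar a,\bar b$. Put*
$$W(a,b)=\frac1{J(J-1)}\sum_j(\bar a_j-\bar a)^T(\bar b_j-\bar b).$$
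*Then $EW=E(a_1^Tb_1)/n$ and*
$$\operatorname{var}W\le\frac{E(a_1^Tb_1)^2}{n^3}+\frac{2E(a_1^Tb_2)^2}{(J-1)n^2}.$$
*The same holds for $\bar a^T\bar b$, with $J-1$ replaced by $1$.*

**Proof** Write $W=\sum_{i,l}c_{il}a_i^Tb_l$. Here $c_{il}=n^{-2}$ within a fold and $c_{il}=-n^{-2}/(J-1)$ between folds, so $\sum c_{il}^2=n^{-2}/(J-1)$. The diagonal terms and the terms $a_i^Tb_l+a_l^Tb_i$ with $i<l$ are mutually uncorrelated, which gives the bound. For $\bar a^T\bar b$, all coefficients equal $n^{-2}$. ∎

**Lemma 8** *Let $A$ be linear, and let $B,Q$ be quadratic forms on $\mathbb R^M$ with $0\le(1-\lambda)B\le Q\le B$, where $0\le\lambda\le1/2$. Put $\Lambda=2A-B$ and $\Lambda^*=\max_{\mathcal W}\Lambda$. Let $w_Q$ maximize $2A-Q$ on $\mathcal W$.*

*(i) $\Lambda^*-\Lambda(w_Q)\le\{\lambda/(1-\lambda)\}^2\Lambda^*$.*

*(ii) Suppose that $\widetilde w$ maximizes on $\mathcal W$ a function that differs from $2A-Q$ by at most $\epsilon(\Gamma+B)$, where $\epsilon\le1/8$. Then*
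$$B(\widetilde w)\le C(\Gamma+\Lambda^*),\qquad|\Lambda(\widetilde w)-\Lambda(w_Q)|\le C\epsilon^{1/2}(\Gamma+\Lambda^*).$$

**Proof** Use the same letters for the associated bilinear forms, and write $|w|=B(w)^{1/2}$. Let $w^*$ maximize $\Lambda$, and put $h=w_Q-w^*$. First-order optimality gives
$$A(w^*)\ge B(w^*),\qquad Q(w_Q,h)\le A(h)\le B(w^*,h).$$
The first inequality yields $|w^*|^2\le\Lambda^*$. The other two yield
$$|h|^2\le(B-Q)(w_Q,h)\le\lambda|w_Q||h|,$$
so $|w_Q|\le|w^*|/(1-\lambda)$. Part (i) now follows from
$$\Lambda^*-\Lambda(w_Q)=2B(w_Q,h)-2A(h)-|h|^2\le2\lambda|w_Q||h|-|h|^2\le\lambda^2|w_Q|^2.$$

For (ii), put $s=|\widetilde w-w_Q|^2$ and note that $B(w_Q)\le4\Lambda^*$. Optimality of $w_Q$ and of $\widetilde w$ gives
$$s/2\le(2A-Q)(w_Q)-(2A-Q)(\widetilde w)\le\epsilon(2\Gamma+12\Lambda^*+2s).$$
Hence $s$ and the middle expression are at most $C\epsilon(\Gamma+\Lambda^*)$. The values of $B-Q$ at the two points differ by at most $s+2s^{1/2}|w_Q|$. Both claims follow. ∎

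### A.2 Expansions of the Risk and the Criterion

This subsection uses only Conditions 1–4. Define
$$A(w)=\frac{t\tau+\kappa^TEf}{n},\qquad B(w)=\frac{t^2\nu}n+F(w),\qquad Q(w)=\frac{t^2\nu}n+\frac{F(w)}\alpha,$$
and let $\Lambda=2A-B$.

*The risk.* Put $r=U-Z$ and $r'=r+(S-I)Z$. On the event $\|S-I\|\le C_k\eta$, we have $U=S^{-1}Z$ and $r'=S^{-1}(S-I)^2Z$. Thus
$$\|r\|\le C\eta\|Z\|,\qquad\|r'\|\le C\eta^2\|Z\|.\tag{6}$$
The moments $E\|r\|^4$ and $E\|r'\|^2$ are bounded by powers of $n$. For large enough $k$, the complementary event therefore contributes at most $n^{-2}$ to $E\|r\|^2+E\|r'\|$.

Since $E\|Z\|^2\asymp\sigma^2$, we get $E\|r\|^2\le C\eta^2\sigma^2$, $E\|r'\|\le C\rho$ and $E\|U\|^2\asymp\sigma^2$. Also $E\{(S-I)Z\}=\kappa/n$, so
$$\|EU+\kappa/n\|+|E(U^TPU)-\tau/n|+|E\|PU\|^2-\nu/n|\le C\rho.$$
By (3), $\|EU\|\le C\sigma^2$. Independence gives
$$G=2tE(U^TPU)-t^2E\|PU\|^2-2(EU-tPEU)^TEf-F.$$
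Consequently,
$$|G-\Lambda|\le C\{t\rho+(\rho+t\sigma^2)F^{1/2}\}\quad\text{on }\mathcal W.\tag{7}$$

*The criterion.* Work on the event of Lemma 6. Put $U_{-j}=S_{-j}^{-1}Z_{-j}$, $u_j=U-U_{-j}$ and $q=tPU-f$. The normal equations give
$$S_{-j}u_j=u_j^0-X_jU,\qquad Z_j-S_jU_{-j}=JSu_j.\tag{8}$$
The validation residual at $i\in\mathcal G_j$ is $e_i-d_i^TU_{-j}+d_i^T(q-tPu_j)$. Squaring and using (8) yields
$$CV(0)-CV(w)=2tT+2V^Tf-q^TSq+2tq^TN_1-t^2N_2,\tag{9}$$
where
$$V=\sum_jSu_j,\qquad T=\sum_ju_j^TSPu_j-V^TPU,$$
$$N_1=\frac1J\sum_jS_jPu_j,\qquad N_2=\frac1J\sum_j(Pu_j)^TS_jPu_j.$$

The first identity in (8) shows that $\sum_jS_{-j}u_j=0$. Hence
$$V=\sum_jX_ju_j.$$
This exact cancellation removes the first-order noise from the criterion.

By Lemma 7, $\sum_j\|u_j^0\|^2=O_p(\sigma^2)$. By (8) and Lemma 6, $\sum_j\|u_j-u_j^0\|^2=O_p(\eta^2\sigma^2)$. Moreover,
$$N_1=J^{-1}SPS^{-1}V+\alpha^{-1}\sum_jX_jPu_j.$$
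Put $V^0=\sum_jX_ju_j^0$. The inequality $\|\sum_jX_ja_j\|^2\le\|\sum_jX_j^2\|\sum_j\|a_j\|^2$ gives
$$\|V\|+\|N_1\|=O_p(\eta\sigma),\qquad\|V-V^0\|=O_p(\rho).\tag{10}$$

We also have $\|S_j-I\|/J\le C\eta$. Up to errors $O_p(\eta\sigma^2)$, the quantities $T$, $N_2$, $U^TPU$ and $\|PU\|^2$ therefore equal, respectively,
$$\alpha W(\psi,P\psi),\quad(\alpha-1)W(P\psi,P\psi),\quad Z^TPZ,\quad\|PZ\|^2.$$
For both pairs $(\psi,P\psi)$ and $(P\psi,P\psi)$, we have $E(a_1^Tb_1)^2\le Cp^2$. To see this, expand in an orthonormal basis of the range of $P$, and use Minkowski's inequality with Conditions 1 and 2. Also $E(a_1^Tb_2)^2\le Cp$, because $\Omega$ and $P$ are bounded and $P$ has rank $p$. Lemma 7 gives
$$(T,\ N_2,\ U^TPU,\ \|PU\|^2)=\frac1n\big(\alpha\tau,\ (\alpha-1)\nu,\ \tau,\ \nu\big)+O_p\Big(\frac{\sqrt p}n+\rho\Big).\tag{11}$$

Finally, let $\Pi$ be the orthogonal projection onto the span of the $\delta_m$. It has rank at most $M\wedge p$ and is independent of the target sample. For a unit vector $\iota$, take $a=(dd^T-I)\iota$ and $b=\psi$. Then $\iota^TV^0=\alpha W(a,b)$ and $\iota^T(S-I)Z=\bar a^T\bar b$, with
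$$E(a_1^Tb_1)=\iota^T\kappa,\qquad E(a_1^Tb_1)^2\le CD^2,\qquad E(a_1^Tb_2)^2\le CD.$$
Condition on the sources and sum Lemma 7 over an orthonormal basis of the range of $\Pi$. Using (6), (10) and $E\|\Pi Z\|^2+E\|\Pi PZ\|^2\le CM/n$, we obtain
$$\|\Pi(V-\alpha\kappa/n)\|^2=O_p\{\rho^2+MD/(Jn^2)\},\tag{12}$$
$$\|\Pi(U+\kappa/n)\|^2=O_p(\rho^2+M/n),\qquad\|\Pi PU\|^2=O_p(\rho+M/n).\tag{13}$$

### A.3 Proof of Theorem 1

Put $s=p/n+\rho$. By (3) and (7), $|G+F|\le C(s+\sigma^2F^{1/2})$. Since $\sigma^4\le s$,
$$-C(s+F)\le G\le Cs.\tag{14}$$

At $\widehat w$, expression (9) is nonnegative. Substitute $f=tPU-q$, and use $S\succeq I/2$, $N_2\ge0$, (10) and (11). This gives
$$\|q\|^2/2\le O_p(s)+O_p(s^{1/2})\|q\|.$$
Hence $\|q\|^2$ and $\|f\|^2$ are $O_p(s)$ at $\widehat w$. For every $w\in\mathcal W$,
$$F(w)\le2\|f\|^2+2\max_m\|\delta_m-E\delta_m\|^2+v.$$
So $F(\widehat w)=O_p(s+v)$, and (14) gives both bounds. The two limits follow from $R(0)\ge\xi+cD/n$ and $\rho=o(D/n)$. ∎

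### A.4 Proof of Proposition 2

A subscript $m$ now marks a quantity of source $m$. Put $\zeta_m=\delta_m-E\delta_m$. The comparison of second moments gives $\zeta_m=\Psi_mP_m(U_m-EU_m)$ for a nonrandom matrix with $\|\Psi_m\|\le C$. Put $\chi_m=\Psi_mP_mZ_m$. We repeatedly use
$$E\max_m|Y_m-EY_m|\le\Big(\sum_m\operatorname{var}Y_m\Big)^{1/2}.$$

By Lemma 7, $\|Z_m\|^2/\sigma_m^2$ has bounded mean and variance at most $C/p$. Its maximum over $m$ therefore has bounded mean. From (6) and the bound on the complementary event,
$$E\max_m\|\zeta_m-\chi_m\|^2\le C\max_m\rho_m+CM/n^2=o(p/n).\tag{15}$$

Each $\chi_m$ is an average of $n_m$ centered vectors that lie in a $p$-dimensional space and have bounded directional fourth moments. Thus $E(a^T\chi_m)^4\le C\|a\|^4/n^2$ and $E\|\chi_m\|^4\le Cp^2/n^2$. Independence gives $E(\chi_m^T\chi_l)^4\le Cp^2/n^4$ for $m\ne l$. Lemma 7 gives $\operatorname{var}\|\Pi'\chi_m\|^2\le Cp/n^2$ for every nonrandom orthogonal projection $\Pi'$.

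Let $\overline\Pi$ project onto the span of the $E\delta_m$. These bounds yield
$$E\max_{m,l}|\chi_m^T\chi_l-E\chi_m^T\chi_l|+E\max_m\|\overline\Pi\chi_m\|^2\le C\frac{M+\sqrt{Mp}}n=o(p/n).$$
In particular $E\max_m\|\chi_m\|^2=O(p/n)$. By (15) and the Cauchy–Schwarz inequality, the same orders hold with $\zeta_m$ in place of $\chi_m$. Hence $v=O(p/n)=o(p^2/D^2)$. Uniformly on $\mathcal W$,
$$\|f\|^2-F=2(Ef)^T\sum_mw_m\overline\Pi\zeta_m+\sum_{m,l}w_mw_l(\zeta_m^T\zeta_l-E\zeta_m^T\zeta_l)=o_p(F+p/n).\quad∎$$

### A.5 Proof of Theorem 3

Write $h_1\approx h_2$ if $\sup_{\mathcal W}|h_1-h_2|/(\Gamma+B)=o_p(1)$. Since $B\ge ct^2(p/n+\Delta)$, we have $tp/n\le C(\Gamma+B)$. Conditions 5 and 6(i) give $\rho^2=o(\Gamma)$ and $\sigma^4=o(p/n)$. Thus (7) yields
$$G\approx\Lambda,\tag{16}$$
with no restriction on $M$.

We next treat the terms of (9). Note that $M=o(p)$ forces $p\to\infty$. By Condition 6(ii) and homogeneity, $\|f\|^2=F+o_p(B)$ uniformly. By (11) and (13),
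$$\|q\|^2=t^2\|PU\|^2-2tf^T\Pi PU+\|f\|^2=B+o_p(B).$$
Together with (10), (11) and $\|S-I\|=o_p(1)$, this gives
$$CV(0)-CV(w)\approx2\alpha t\tau/n+2V^Tf-\alpha Q(w).\tag{17}$$
So far only the first term of (4) has been used.

By (4) and Condition 6(i),
$$\frac{MD}{Jn^2\Gamma}=\frac{MD}{Jpn}+\frac{M\Delta}{Jp}+\frac{MK\Delta}{Jp^2}\to0.$$
Hence (12) gives $V^Tf\approx\alpha\kappa^Tf/n$. In addition,
$$|\kappa^T(f-Ef)|/n\le t\,O_p(D\sqrt v/n)=t\,o_p(p/n).$$
We conclude that $\{CV(0)-CV(w)\}/\alpha\approx2A-Q$.

Apply Lemma 8(ii) to a maximizer of $G$, taking $\lambda=0$ and both quadratic forms equal to $B$. Apply it again to $\widehat w$, with $Q$ as defined above and $\lambda=1/J$. In view of (16),
$$G^*=\Lambda^*+o_p(\Gamma+\Lambda^*),\qquad G(\widehat w)=\Lambda(w_Q)+o_p(\Gamma+\Lambda^*).\tag{18}$$
Lemma 8(i) now proves part (i).

Under Condition 7, $\|\kappa\|^2/n^2=o(\Gamma)$, because (3) and Condition 5 also give $\|\kappa\|^2p/n=o(p^2)$. Thus $A\approx t\tau'/n$, where $\tau'=\tau\wedge\nu\sim\tau$. So (18) holds with this simpler choice of $A$.

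For a given $t$, both $2A-B$ and $2A-Q$ are then maximized where $F=t^2\Delta$. The maximizing values of $t$ lie in $[0,1]$ and are
$$t^*=\frac{\tau'}{\nu+n\Delta},\qquad t_Q=\frac{\tau'}{\nu+n\Delta/\alpha}.$$
Therefore $\Lambda^*=\tau'^2/\{n(\nu+n\Delta)\}\asymp\Gamma$, and
$$\frac{\Lambda(w_Q)}{\Lambda^*}=1-\Big(\frac{t_Q}{t^*}-1\Big)^2=1-\left\{\frac{n\Delta}{J\nu+(J-1)n\Delta}\right\}^2.$$
This proves part (ii).

For part (iii), write $L(0)-L(w)=2tU^TPU-2U^Tf-\|q\|^2$. When $M/n=o(\Gamma)$, (11) and (13) show that this is $\approx\Lambda$. The argument above used $G$ only through (16), so it applies unchanged. ∎

### A.6 Proof of Theorem 5

Both sufficiency statements follow from Corollary 4(c). For necessity, identify the range of $P$ with $\mathbb R^p$, with coordinate vectors $\iota_k$. By (16) and Lemma 8, for any $M$,
$$G\approx(2t-t^2)p/n-\|f\|^2,\qquad G^*\sim\Gamma.\tag{19}$$
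We argue along subsequences.

*Step 1: every rule fails if $M\ge cp$.* We use Assouad's hypercube argument (see Tsybakov, 2009). Put $s=\lfloor M/2\rfloor\wedge p$, which is of order $p$. Take the sources $\pm sn^{-1/2}\iota_k$ for $k\le s$, repeated if necessary. Take $\beta=n^{-1/2}\sum_{k\le s}\omega_k\iota_k$ with $\omega\in\{-1,1\}^s$. It lies in the convex hull of the sources, so $\Delta=0$.

By (19), gain-optimal weights $w$ satisfy $(1-t)^2p/n+\|f\|^2=o_p(p/n)$. The estimator $\check\beta=\sum_mw_m\widehat\beta^{(m)}=f+t\beta$ then satisfies $\|\check\beta-\beta\|^2=o_p(s/n)$. Each wrongly estimated sign contributes at least $1/n$ to this error. So the expected fraction of wrong signs tends to zero for every sequence of $\omega$.

However, given the design and the other signs, the two values of $\omega_k$ give Gaussian response vectors with identity covariance and means at distance $2$. Under the uniform prior, each sign is therefore wrong with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Choosing the worst $\omega$ for each $n$ gives a contradiction.

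*Step 2: Trans-SMAP fails if $M=o(p)$ and $MK\ge cJp^2$.* Take $\beta=0$ and $\widehat\beta^{(m)}=\sqrt M\iota_m$. Then $\Delta=1$ and $\Gamma\sim p^2/n^2$. Regard $f=\sqrt Mw$ as a vector in $\mathbb R^M$, and note that $t\le\|f\|$.

Let $f_0\in\mathbb R^M$ have all coordinates equal to $p/(n\sqrt M)$, and put $h=\alpha f_0+(V^0_m)_{m\le M}$. By (10), (17) and (19),
$$G\approx\|f_0\|^2-\|f-f_0\|^2,\qquad CV(0)-CV(w)\approx2h^Tf-\|f\|^2.$$

Suppose that (2) holds. The first relation forces $\|\widehat f-f_0\|^2=o_p(\Gamma)$, where $\widehat f=\sqrt M\widehat w$. The coordinatewise positive part $h_+$ is a feasible value of $f$ with probability tending to one, since $\|h\|=o_p(1)$. For $f\ge0$,
$$2h^Tf-\|f\|^2\le\|h_+\|^2-\|f-h_+\|^2,$$
with equality at $h_+$. Comparing the criterion at $\widehat f$ and $h_+$ gives
$$\|\widehat f-h_+\|^2=o_p(1)(\Gamma+\|\widehat f\|^2+\|h_+\|^2).$$
Hence $\|h_+-f_0\|^2=o_p(\Gamma)$. Since $\alpha\ge1$, the $m$th coordinate of $h_+-f_0$ is at least $V_m^0$. Therefore
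$$\sum_{m\le M}(V_m^0)_+^2=o_p(p^2/n^2).\tag{20}$$

Given the design, $V_m^0$ is centered Gaussian with variance
$$s_m^2=\frac{J}{n(J-1)^4}\sum_j\iota_m^T(S_j-S)S_j(S_j-S)\iota_m.$$
Here $J\le CD/p$, so $JD\log n/n\to0$. The bound in the proof of Lemma 6 shows that all $S_j\succeq I/2$ with probability tending to one. On that event, $s_m^2\ge W(a,a)/(2Jn)$, where $a=(dd^T-I)\iota_m$.

Because the coordinates of $x$ are signs, $\|a\|^2=\|d\|^2-1$ and $Eaa^T=I-\iota_m\iota_m^T$. By Lemma 7, $W(a,a)$ has mean $(D-1)/n$ and variance at most $CD/n^2$. Since $D\to\infty$, we get $\Pr\{s_m^2\ge D/(4Jn^2)\}\to1$ uniformly in $m$.

As $\Phi(-1)>1/10$, each event $V_m^0\ge\{D/(4Jn^2)\}^{1/2}$ eventually has probability at least $1/10$. With probability at least $1/20$, at least $M/20$ of these events then occur. In that case the sum in (20) is at least $MD/(80Jn^2)\ge cp^2/(80n^2)$, a contradiction.

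*Step 3: Trans-SMAP fails if $J$ is bounded and $M/p+MK/(Jp^2)\to0$.* Take $\beta=0$ and all sources equal to $\iota_1$. By Corollary 4(b), the attained fraction is $1-(J-1)^{-2}+o_p(1)$, so (2) fails.

Step 1 proves necessity in (i). If the condition in (ii) fails, one of the three steps applies along a subsequence. ∎
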